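# Limits of Trajectory-Level Uncertainty Refinement: A Superpolynomial Gap Between Zonotopic and Semidefinite Noise Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many direct data-driven designs enclose the realized noise in a set, discard the models that no member of the set reconciles with the data, and stabilize all the models that remain. This paper proves limits of this procedure for linear plants with $n$ states, Gaussian signals, and nondegenerate process noise. Suppose that the set is fixed before the experiment, overestimates the noise amplitude by a fixed percentage, and is described by $M$ linear or three-dimensional conic constraints with any number of auxiliary variables. Then, for every plant and every data length $T$, the refined model set has radius at least of order $\sqrt n/\log^{3/2}M$ times the noise-to-signal ratio. On a well-conditioned family with noisy state measurements and white inputs, certifying stabilization therefore takes $\exp(\Omega(n^{1/3}))$ constraints. A centered zonotope with arbitrarily many generators takes $\exp(\Omega(n^{1/3}))$ samples, whereas one linear matrix inequality (LMI) needs $O(n)$. Letting a polynomial-size polyhedral set depend on the input lowers its requirement to $n^2$ samples, up to logarithms, and no further. For some plants of the family, the superpolynomial gap persists with exactly known covariances. With exact covariances, the LMI gives a radius of order $(n/T)^{1/4}$ on the whole family, and no set fixed in advance, convex or not, does better.

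**Index Terms:** Data-driven control, noisy measurements, zonotopes, linear matrix inequalities, sample complexity.

## I. Introduction

Direct data-driven control computes a controller from recorded trajectories [2]. When the records are noisy, a guarantee is usually obtained by enclosing the realized noise in a set and designing for every model that this set allows. Two families of sets are in use. Semidefinite sets bound the spectral norm of a noise matrix [3], [4]. Polyhedral and conic sets include boxes [5], Euclidean norm bounds [6], and zonotopes with or without constraints [7], [8]. The second family is easy to propagate and intersect, and one might expect its conservatism to disappear as generators and data are added.

The starting point of this paper is the work of Modares, Charalambous, and Modares [1] on control under Gaussian process and measurement noise. It compares a *trajectory-level* bound on the noise with a *covariance-level* bound on its correlation with instruments. The second uncertainty term is found to vanish relative to the nominal term, while the first does not. Gaussian zonotopes are then used to remove noise realizations that conflict with the data. Related work refines covariance-level sets with constrained matrix zonotopes [9], and cross-covariance bounds appear earlier in [10]. These results concern particular bounds. They leave open what the *best* set of each kind can achieve after exact refinement.

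Existing convergence results also fix the set. Li et al. [11] obtain a rate near $1/T$ for bounded process noise with a tight box. Brändle et al. [12] prove convergence under unbounded process noise, at a slower rate than least squares. Set descriptions of white noise go back at least to Paganini [13]. Exponential lower bounds for stabilization are known [14], but they concern underactuated plants that are hard for every algorithm. The obstruction found here comes from the description of the noise, and it occurs on plants that are easy to learn.

The contributions are the following.

1. **A limit for all polyhedral and conic descriptions.** If the noise amplitude is overestimated by a fixed percentage, every trajectory-level set of small size leaves a model error of order $\sqrt n$ times the noise-to-signal ratio, up to logarithms (Theorem 1). This holds for every plant and output matrix. With exact covariances, stabilization still cannot be certified at moderate signal levels if the sensor gain is uncertain or, for certain plants, if the state measurements are noisy (Theorem 2).

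2. **The optimal trajectory-level rate.** For noisy state measurements and exact covariances, one LMI makes the refined set shrink (Theorem 3). On a well-conditioned family with white inputs, its rate $(n/T)^{1/4}$ is optimal in both $n$ and $T$ among all trajectory-level sets (Theorem 4).

3. **A limit that instruments do not remove.** With a fixed overestimate, polynomial-size polyhedral sets lose a factor $\sqrt n$, up to logarithms, even at the covariance level (Theorem 5 and Proposition 1).

The main tool is Lemma 1: a convex set with a small description and large Gaussian measure contains an intersection of few slabs. Its closest predecessors are the lower bounds of Fawzi [15], and of Song and Parrilo [16], for approximating the semidefinite cone. The exponent $n^{1/3}$ also appears in [15]. Lemma 1 assumes only Gaussian coverage, allows arbitrary low-dimensional convex constraints, and does not depend on the ambient dimension. Its use of a signed density follows an idea from lower bounds for linear programs [17].

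*Notation and definitions:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. The standard Gaussian measure is $\gamma$. The letters $c$ and $K$ denote positive absolute constants that may change between statements. A centered Gaussian matrix has *scale at most $s$* if its vectorization has covariance $\preceq s^2I$.

Throughout, $\xi$ is uniform on $\{\pm n^{-1/2}\}^n$ and independent of the experiment. Two standard facts are used [18]. First, sub-Gaussianity gives, for every unit vector $e$,

$$\mathbb E\exp\big(tn\langle e,\xi\rangle^2\big)\le(1-2t)^{-1/2},\qquad 0\le t<1/2. \tag{1}$$

Second, if $\varepsilon$ has independent standard Gaussian or uniform sign entries, the Hanson–Wright inequality states that

$$\mathbb P\big(|\varepsilon^\top X\varepsilon-\operatorname{tr}X|>t\big)\le 2\exp\big(-c\min\{t^2/\|X\|_F^2,\ t/\|X\|\}\big). \tag{2}$$

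**Definition 1.** A set $\mathcal Z\subseteq\mathbb R^N$ has *size $(M,d)$* if

$$\mathcal Z=\{z:\ \exists s,\ \ F_0(z,s)=0,\ \ F_j(z,s)\in\mathcal K_j,\ j=1,\dots,M\}, \tag{3}$$

where the maps $F_j$ are affine and the sets $\mathcal K_j\subseteq\mathbb R^d$ are closed and convex. The numbers of auxiliary variables and equalities are arbitrary.

A constrained zonotope with $M$ generators has size $(M,1)$, as does any projection of a polyhedron with $M$ inequalities. A Euclidean norm bound on entries $a_1,\dots,a_r$ splits into $r$ constraints $\|(t_{i-1},a_i)\|\le t_i$. Hence a second-order cone description with total cone dimension $M$ has size $(M,3)$. Affine sections of (3) have the same size.

**Definition 2.** A *centered zonotope* is a set $\{G\zeta:\|\zeta\|_\infty\le1\}$, where $G$ has any finite number of columns.

## II. Problem Statement

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Ev_k, \tag{4}$$

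with $x_k\in\mathbb R^n$, $n\ge2$, $u_k\in\mathbb R^m$, and $y_k,v_k\in\mathbb R^p$. The matrices $C$ and $E$ are known unless stated otherwise, and $\theta=[A\ B]$ is unknown. The data are $u_0,\dots,u_{T-1}$ and $y_0,\dots,y_T$. Write

$$\phi_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\quad \Phi=[\phi_0\cdots\phi_{T-1}],\quad \mathbf w=[w_0\cdots w_{T-1}],\quad \mathbf v=[v_0\cdots v_T].$$

The noise trajectory $\nu=(\mathbf w,\mathbf v)$ lies in $\mathbb R^N$, with $N=nT+p(T+1)$, and satisfies

$$\nu=(1-\eta)g,\qquad g\sim\mathcal N(0,I),\qquad 0\le\eta<1. \tag{5}$$

The designer uses the nominal law $\mathcal N(0,I)$. Thus $\eta$ measures the overestimate of the noise amplitude, and $\eta=0$ means that the covariances are exact. Any positive definite nominal process covariance can be normalized to $I$ by a change of coordinates.

Fix $0<\delta\le1/4$. A *noise set* is a Borel set $\mathcal Z\subseteq\mathbb R^N$ with $\gamma(\mathcal Z)\ge1-\delta$.

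- It is *trajectory-level* if it is deterministic. It may depend on $T$, on the law of the input, and even on the true plant.
- It is *covariance-level* if the input is independent of the noise and $\mathcal Z$ may also depend on the realized input.

A convex noise set contains the origin, so it contains $\nu$ whenever it contains $g$.

The *refined model set* $\Theta(\mathcal Z)$ consists of all $\theta'=[A'\ B']$ that reproduce the data through (4) for some initial state and some $\nu'\in\mathcal Z$. Its radius is

$$\operatorname{rad}(\mathcal Z)=\sup\{\|\theta'-\theta\|:\theta'\in\Theta(\mathcal Z)\},$$

with value zero for the empty set. This is exact refinement, so every lower bound below also applies to outer approximations of $\Theta(\mathcal Z)$. We say that $\mathcal Z$ *certifies* if $\theta\in\Theta(\mathcal Z)$ and one controller stabilizes every member of $\Theta(\mathcal Z)$.

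**Problem 1:** For each kind of noise set, determine how small $\operatorname{rad}(\mathcal Z)$ can be and how many samples are needed to certify.

The following assumptions are invoked where needed.

**Assumption 1.** The pair $(g,\Phi)$ is jointly centered Gaussian, and $\Phi$ has scale at most $S$.

This holds for any stable linear loop that starts at rest and is driven by Gaussian excitation. One can take $S$ to be the $H_\infty$ norm from the normalized noise and excitation to $\phi$, which does not depend on $T$. The plant itself may be unstable.

**Assumption 2.** $C=E=I$, the vector $\phi_k$ is uncorrelated with $(w_k,v_k,v_{k+1})$, and $T^{-1}\mathbb E[\Phi\Phi^\top]\succeq\sigma^2I$ with $\sigma>0$.

The correlation condition holds in open loop and under strictly causal feedback. The bounds will be compared on the following family.

**Definition 3.** The *benchmark* has $B=C=E=I$, $\|A\|\le1/2$, $x_0=0$, and $T\ge2$. Its inputs are i.i.d. $\mathcal N(0,\sigma_u^2I)$ with $\sigma_u\ge1$, independent of the noise.

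In the benchmark, the gain from $u+w$ to $x$ is at most $2$, and $\mathbb E[\phi_k\phi_k^\top]\succeq\sigma_u^2I$ for $k\ge1$. Both assumptions therefore hold with $S=3\sigma_u$ and $\sigma=\sigma_u/2$.

## III. Geometry of Noise Sets with Small Descriptions

This section shows that a set of small size cannot cover Gaussian noise without also covering large rank-one signals.

### A. Inner Approximation by Slabs

**Lemma 1.** Let $\mathcal Z$ have size $(M,d)$ and $\gamma(\mathcal Z)\ge3/4$, and put $L=M(d+1)$. There are vectors $h_1,\dots,h_L$ of norm at most one such that

$$\Big\{\kappa:\ |\langle h_i,\kappa\rangle|\le\frac{c}{d\sqrt{\log L}}\ \text{ for all } i\Big\}\subseteq\mathcal Z. \tag{6}$$

*Proof.* We construct auxiliary variables for $\kappa$ as a signed average of those of Gaussian points.

Let $\mathcal Z_R$ be the compact convex set obtained by adding $\|(z,s)\|\le R$ to (3). Choose $R$ with $\gamma(\mathcal Z_R)\ge0.7$. Then $\mathcal Z_s=\mathcal Z_R\cap(-\mathcal Z_R)$ has measure at least $0.4$. Let $\mu$ be $\gamma$ conditioned on $\mathcal Z_s$. For $z\in\mathcal Z_s$, let $s(z)$ be the feasible auxiliary vector of least norm. This is a bounded Borel function.

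For each $j$, consider the subspace

$$\mathcal V_j=\{z\mapsto\ell(F_j(z,s(z))):\ \ell:\mathbb R^d\to\mathbb R\text{ affine}\}\subseteq L_1(\mu).$$

Its dimension is at most $d+1$. By Auerbach's lemma it has a basis $(f_{ji})_i$ with $\|f_{ji}\|_1=1$ such that

$$f=\sum_i\alpha_if_{ji}\quad\Longrightarrow\quad|\alpha_i|\le\|f\|_1. \tag{7}$$

There are at most $L$ basis functions in total. Define the symmetric set

$$\Omega=\{z\in\mathcal Z_s:\ |f_{ji}(z)|\le4L\text{ and }|f_{ji}(-z)|\le4L\text{ for all }j,i\}.$$

Markov's inequality gives $\mu(\Omega)\ge1/2$, so $\gamma(\Omega)\ge0.2$. For a unit vector $e$, the slab $|\langle z,e\rangle|\le1/8$ has Gaussian measure at most $0.1$. Consequently,

$$\Sigma:=\mathbb E_\mu[1_\Omega zz^\top]\succeq I/640.$$

Put $a_{ji}=\Sigma^{-1}\mathbb E_\mu[1_\Omega f_{ji}z]$. The density of $\mu$ with respect to $\gamma$ is at most $2.5$. Splitting the expectation at $|\langle z,e\rangle|=t:=\sqrt{2\log L}$ gives

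$$\big|\mathbb E_\mu[1_\Omega f_{ji}\langle z,e\rangle]\big|\le t+10L\sqrt{2/\pi}\,e^{-t^2/2}\le t+8.$$

Thus $\|a_{ji}\|\le K\sqrt{\log L}$. After rescaling these vectors, it suffices to prove that $\kappa\in\mathcal Z$ whenever

$$|\langle a_{ji},\kappa\rangle|\le\frac1{d+1}\quad\text{for all }j,i. \tag{8}$$

For such a $\kappa$, define

$$\rho(z)=1+1_\Omega(z)\,z^\top\Sigma^{-1}\kappa,\qquad s_\kappa=\mathbb E_\mu[\rho(z)s(z)].$$

By symmetry, $\mathbb E_\mu\rho=1$ and $\mathbb E_\mu[\rho z]=\kappa$. Hence every affine map $F$ satisfies $F(\kappa,s_\kappa)=\mathbb E_\mu[\rho F(z,s(z))]$. In particular, $F_0(\kappa,s_\kappa)=0$.

Let $\ell$ be affine and nonnegative on $\mathcal K_j$, and let $f=\sum_i\alpha_if_{ji}$ be the corresponding member of $\mathcal V_j$. Since $f\ge0$, (7) and (8) yield

$$\ell(F_j(\kappa,s_\kappa))=\mathbb E_\mu[\rho f]=\|f\|_1+\sum_i\alpha_i\langle a_{ji},\kappa\rangle\ge0.$$

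A closed convex set is the intersection of the closed half-spaces that contain it. Therefore $F_j(\kappa,s_\kappa)\in\mathcal K_j$ for every $j$, and $\kappa\in\mathcal Z$. ∎

### B. Rank-One Signals and Zonotopes

From now on, the size of a set enters only through

$$\Lambda=d\,\log^{3/2}(Md/\delta). \tag{9}$$

**Lemma 2.** Let $\mathcal Z\subseteq\mathbb R^{n\times q}\times\mathbb R^{N'}$, with $N'\ge0$, have size $(M,d)$ and $\gamma(\mathcal Z)\ge3/4$. Let $\Psi\in\mathbb R^{n\times q}$ be centered Gaussian, independent of $\xi$, with scale at most $s\le c\sqrt n/\Lambda$. Then

$$\mathbb P\big((\xi\xi^\top\Psi,0)\in\mathcal Z\big)\ge1-\delta.$$

*Proof.* Let $H$ be the matrix component of a vector $h_i$ from Lemma 1. Since $\|H\|_F\le1$, a singular value decomposition, Jensen's inequality, and (1) give

$$\mathbb E\exp\big(n\|H^\top\xi\|^2/4\big)\le\sqrt2.$$

Hence $\|H^\top\xi\|\le2\sqrt{t/n}$, except with probability $\sqrt2e^{-t}$. Given $\xi$, the variable $\langle H,\xi\xi^\top\Psi\rangle=\langle\xi\xi^\top H,\Psi\rangle$ is centered Gaussian with standard deviation at most $s\|H^\top\xi\|$. It follows that

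$$\mathbb P\big(|\langle H,\xi\xi^\top\Psi\rangle|>3st/\sqrt n\big)\le4e^{-t}.$$

Take $t=\log(4L/\delta)\le3\log(Md/\delta)$ and apply a union bound over $i$. The hypothesis on $s$ then places $(\xi\xi^\top\Psi,0)$ in the set (6). ∎

The next lemma removes the generator count for centered zonotopes.

**Lemma 3.** A centered zonotope $\mathcal Z\subseteq\mathbb R^N$ with $\gamma(\mathcal Z)\ge1-\delta$ contains a set $\mathcal Z'$ of size $(M,1)$ with $M\le(N/\delta)^K$ and $\gamma(\mathcal Z')\ge1-2\delta$.

*Proof.* For $0<\epsilon<1/2$, there is a centered zonotope $\mathcal Z'$ with at most $(N/\epsilon)^K$ generators such that $\mathcal Z'\subseteq\mathcal Z\subseteq(1+\epsilon)\mathcal Z'$. This is a weak form of the approximation theorems in [19], [20]. The relative entropy of $\mathcal N(0,(1+\epsilon)^2I)$ with respect to $\gamma$ is at most $N\epsilon^2$. By Pinsker's inequality,

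$$\gamma(\mathcal Z')\ge\mathbb P((1+\epsilon)g\in\mathcal Z)\ge1-\delta-\epsilon\sqrt N.$$

Take $\epsilon=\delta/\sqrt N$. ∎

Since $\Theta(\mathcal Z')\subseteq\Theta(\mathcal Z)$, Theorems 1 and 2 below apply to every centered zonotope when $\delta\le1/8$, with $2\delta$ in place of $\delta$ and $\Lambda=K\log^{3/2}(N/\delta)$.

## IV. Limits of Data-Driven Uncertainty Refinement

### A. Trajectory-Level Sets of Small Size

Put $\Delta_0=[\,I-A\ \ -B\,]$. The model $[A'\ B']=\theta+\xi\xi^\top\Delta_0$ satisfies

$$\xi^\top A'=\xi^\top,\qquad\xi^\top B'=0. \tag{10}$$

It is not stabilizable: $\xi^\top x_k$ is a random walk under every controller.

**Theorem 1.** Let Assumption 1 hold with $\eta>0$. Let $\mathcal Z$ be a trajectory-level noise set of size $(M,d)$, and define

$$r_{\rm t}=\frac{c\,\eta\sqrt n}{S\Lambda}. \tag{11}$$

For every plant and every $T$, one has $\operatorname{rad}(\mathcal Z)\ge r_{\rm t}$ with probability at least $1-2\delta$. If $r_{\rm t}\ge\|\Delta_0\|$, then with probability at least $1-2\delta$ the set $\Theta(\mathcal Z)$ contains an unstabilizable model.

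*Proof.* Fix $\Delta$ with $\|\Delta\|\le r_{\rm t}$. The model $\theta+\xi\xi^\top\Delta$ reproduces the data with the true states and the noise

$$\nu'=(\mathbf w-\xi\xi^\top\Delta\Phi,\ \mathbf v)=(1-\eta)g+\eta\,(\xi\xi^\top\Psi,0),\qquad\Psi=-\Delta\Phi/\eta.$$

The scale of $\Psi$ is at most $S\|\Delta\|/\eta$, so Lemma 2 applies. With probability at least $1-2\delta$, both $g$ and $(\xi\xi^\top\Psi,0)$ lie in $\mathcal Z$. Then $\nu'\in\mathcal Z$ by convexity. The choice $\Delta=r_{\rm t}[I\ 0]$ proves the first claim, and $\Delta=\Delta_0$ proves the second. ∎

**Remark 1.** Accurate entrywise priors do not remove this model. By Hoeffding's inequality, with probability at least $1-\delta$ every entry of $\xi\xi^\top\Delta_0$ has magnitude at most $\|\Delta_0\|\sqrt{2\log(2(n+m)/\delta)}/n$. □

The next theorem concerns exactly known covariances, as assumed in [1].

**Theorem 2.** Let $\eta=0$, and let $\mathcal Z$ be a trajectory-level noise set of size $(M,d)$.

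(a) Let Assumption 1 hold, with $\Phi$ independent of $\mathbf v$. Suppose that the model class also admits the output matrix $C/(1-\alpha)$ for some $0<\alpha<1$. If $S\Lambda\|\Delta_0\|\le c\alpha\sqrt n$, then with probability at least $1-6\delta$ an unstabilizable model reproduces the data with noise in $\mathcal Z$.

(b) Consider the benchmark with $A=aI$ and with $C=I$ known exactly. If $\sigma_u\Lambda\le c\sqrt n$, then with probability at least $1-10\delta$ the set $\Theta(\mathcal Z)$ contains an unstabilizable model.

*Proof.* Both parts use the following consequence of Markov's inequality. Split $\mathbb R^N$ into two fixed orthogonal subspaces, and draw the first component from $\gamma$. With probability at least $1-4\delta$, the corresponding section of $\mathcal Z$ has Gaussian measure at least $3/4$ in the second subspace. Every section has size $(M,d)$.

(a) Put $\Psi=-(1-\alpha)\Delta_0\Phi/\alpha$, which is independent of $\mathbf v$. Lemma 2, applied to the section at $\mathbf v$, gives $(\xi\xi^\top\Psi,\mathbf v)\in\mathcal Z$ with probability at least $1-5\delta$. If also $(\mathbf w,\mathbf v)\in\mathcal Z$, convexity gives

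$$\big((1-\alpha)(\mathbf w-\xi\xi^\top\Delta_0\Phi),\ \mathbf v\big)\in\mathcal Z.$$

With this noise and the states $(1-\alpha)x_k$, the triple $(A',(1-\alpha)B',C/(1-\alpha))$ reproduces the data. Here $A'$ and $B'$ are as in (10), so the model is unstabilizable.

(b) View $\nu=[\mathbf w\ \mathbf v]$ as an $n\times(2T+1)$ matrix. There is a fixed matrix $R$ such that $\nu R$ has columns

$$w_k+v_{k+1}-av_k=y_{k+1}-ay_k-u_k.$$

Let $\Pi$ be the orthogonal projector onto the range of $R$. Define

$$D_k=\frac{2y_k-y_{k+1}}{2-a}\quad(k<T),\qquad D_T=0.$$

Let $\Psi$ be the noise trajectory with process entries $aD_k-D_{k+1}$ and measurement entries $D_k$. Then $\Psi R=0$, and $\Psi$ is centered Gaussian with scale at most $K\sigma_u$. With $P=I-\xi\xi^\top$, set

$$A'=aP+2\xi\xi^\top,\qquad B'=P,\qquad\nu'=P\nu\Pi+\xi\xi^\top\Psi.$$

This model has an uncontrollable eigenvalue at $2$. It reproduces the data, with states $y_k-v'_k$, provided that

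$$y_{k+1}-A'y_k-B'u_k=w'_k+v'_{k+1}-A'v'_k. \tag{12}$$

After multiplication by $P$, (12) holds because $\Pi R=R$. After multiplication by $\xi^\top$, both sides equal $-(2-a)\xi^\top D_k$. Thus (12) holds.

It remains to place $\nu'$ in $\mathcal Z$. Let $\tilde\nu$ be an independent copy of $\nu$, and put $\nu^\pm=P\nu\pm\xi\xi^\top\tilde\nu$. Each $\nu^\pm$ is standard Gaussian and independent of $(\xi,\xi^\top\nu,u)$. Since $A=aI$, this triple determines $\xi\xi^\top\Psi$.

Apply Lemma 2 to the section of $\mathcal Z$ at $\nu^\pm\Pi$ along $\{X:X\Pi=0\}$. This subspace is identified with a space of $n$-row matrices through an orthonormal basis of $\ker\Pi$. For each sign,

$$\mathbb P\big(\nu^\pm\Pi+\xi\xi^\top\Psi\in\mathcal Z\big)\ge1-5\delta.$$

The midpoint of these two points is $\nu'$, so convexity completes the proof. ∎

### B. Semidefinite Sets and the Optimal Trajectory-Level Rate

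The upper bounds rest on a standard covariance estimate.

**Lemma 4.** Let $Z\in\mathbb R^{q\times T}$ be centered Gaussian with scale at most $s$, and let $T\ge q+\log(1/\delta)$. With probability at least $1-\delta$,

$$T^{-1}\|ZZ^\top-\mathbb E ZZ^\top\|\le Ks^2\sqrt{(q+\log(1/\delta))/T}.$$

*Proof.* For a unit vector $e$, the variable $\|Z^\top e\|^2$ has the law of $\varepsilon^\top X\varepsilon$, where $\varepsilon$ is standard Gaussian, $\|X\|\le s^2$, and $\|X\|_F\le s^2\sqrt T$. Apply (2) on a $1/4$-net of the sphere with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. ∎

Under Assumptions 1 and 2, let $\mathsf N(\nu)\in\mathbb R^{3n\times T}$ be the lifted noise matrix with columns $(w_k,v_{k+1},v_k)$. Stacking $\mathsf N(g)$ on $\Phi/S$ gives a matrix of scale at most $\sqrt3$. Define

$$\epsilon_T=K\sqrt{(n+m+\log(1/\delta))/T}.$$

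For $K$ large enough and $\epsilon_T\le1$, Lemma 4 provides an event $\mathcal E$ of probability at least $1-\delta$ on which

$$\|\mathsf N(g)\|^2\le(1+\epsilon_T)T,\qquad\|\Phi\|^2\le2S^2T, \tag{13}$$

and, for all vectors $a$ and $b$,

$$T^{-1}\|\mathsf N(\nu)^\top a-\Phi^\top b\|^2\ge(1-\eta)^2(1-\epsilon_T)\|a\|^2+(\sigma^2-\epsilon_TS^2)\|b\|^2. \tag{14}$$

Consider the two sets

$$\mathcal Z_{\rm LMI}=\{\nu':\mathsf N(\nu')\mathsf N(\nu')^\top\preceq(1+\epsilon_T)TI\},\qquad\mathcal Z_{\rm box}=[-\bar\nu,\bar\nu]^N,$$

where $\bar\nu=\sqrt{2\log(2N/\delta)}$. By a Schur complement, the first is a single LMI. It is an energy bound of the type used in [4], calibrated statistically in the spirit of [12].

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\epsilon_T\le\sigma^2/(2S^2)$. Both sets are trajectory-level noise sets. With probability at least $1-\delta$,

$$\operatorname{rad}(\mathcal Z_{\rm LMI})\le\frac{4(2+\|A\|)\sqrt{\eta+\epsilon_T}}{\sigma}\qquad\text{if }16(\eta+\epsilon_T)\le\sigma^2, \tag{15}$$

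$$\operatorname{rad}(\mathcal Z_{\rm box})\le\frac{5(2+\|A\|)\sqrt n\,\bar\nu}{\sigma}\qquad\text{if }24n\bar\nu^2\le\sigma^2. \tag{16}$$

*Proof.* Coverage follows from (13) for the LMI and from a union bound for the box.

Work on $\mathcal E$. Suppose that $\theta'=\theta+\Delta$ reproduces the data with a noise $\nu'$ such that $\|\mathsf N(\nu')\|^2\le\beta T$. Put $G=[\,I\ \ I\ \ -A'\,]$. Substituting (4) into (12) gives

$$G\,\mathsf N(\nu')=G\,\mathsf N(\nu)-\Delta\Phi. \tag{17}$$

Let $e$ be a leading left singular vector of $\Delta$. Apply (14) with $a=G^\top e$ and $b=\Delta^\top e$. For any $\chi\ge0$ with $\chi\ge\beta-(1-\eta)^2(1-\epsilon_T)$, this yields

$$\tfrac12\sigma^2\|\Delta\|^2\le\chi\|G\|^2\le\chi\,(2+\|A\|+\|\Delta\|)^2.$$

If $8\chi\le\sigma^2$, it follows that $\|\Delta\|\le2(2+\|A\|)\sqrt{2\chi}/\sigma$. Take $\chi=2(\eta+\epsilon_T)$ for the LMI and $\chi=\beta=3n\bar\nu^2$ for the box. ∎

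**Remark 2.** Measurement noise cannot be dropped from Theorem 2(b). Suppose instead that $E=0$ and $\eta=0$, with the other hypotheses of Theorem 3 unchanged. The ball $\|\mathbf w'\|_F^2\le nT(1+\epsilon_T)$ has size $(nT,3)$. Summing (14) over the rows of $\mathbf w-\Delta\Phi$ bounds its radius by $2\sqrt{n\epsilon_T}/\sigma$, which is small after polynomially many samples. □

The next theorem shows that (15) has the best possible order on the benchmark. Its proof uses the second-moment calculation for spiked covariance testing [21].

**Theorem 4.** Let the inputs be i.i.d. $\mathcal N(0,\sigma_u^2I)$ and independent of the noise, and let $T\ge n$. Let $\mathcal Z$ be any trajectory-level noise set, assumed convex only if $\eta>0$. For every plant, with probability at least $0.86-2\delta$,

$$\operatorname{rad}(\mathcal Z)\ge\frac1{\sigma_u}\Big(\eta+\frac18\sqrt{\frac nT}\Big)^{1/2}. \tag{18}$$

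*Proof.* Put $\lambda=\frac18\sqrt{n/T}$. Define a mixture law $\mathbb Q$ as follows. Given $\xi$, the process noise samples are i.i.d. $\mathcal N(0,I+\lambda\xi\xi^\top)$, and the measurement noise is standard and independent of them. Let $\xi'$ be an independent copy of $\xi$. Gaussian integration and (1) give

$$\int\Big(\frac{d\mathbb Q}{d\gamma}\Big)^2d\gamma=\mathbb E\big(1-\lambda^2\langle\xi,\xi'\rangle^2\big)^{-T/2}\le\mathbb E\,e^{n\langle\xi,\xi'\rangle^2/64}\le\sqrt{32/31}.$$

The total variation distance between $\mathbb Q$ and $\gamma$ is therefore below $0.07$. Hence $\mathbb Q(\mathcal Z)\ge0.93-\delta$.

Let $r$ be the right side of (18). The model $[\,A\ \ B-r\xi e_1^\top]$ is at distance $r$ from $\theta$. It reproduces the data with $v'_k=v_k$ and $w'_k=w_k+r\xi e_1^\top u_k$. Given $\xi$, the samples $w'_k$ are independent with covariance

$$(1-\eta)^2I+(\eta+\lambda)\xi\xi^\top\preceq I+\lambda\xi\xi^\top.$$

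If $\eta=0$, then $\nu'\sim\mathbb Q$ and the claim follows. Otherwise there is a noise $\tilde\nu$, centered Gaussian and independent of $\nu'$ given $\xi$, such that both $\nu'+\tilde\nu$ and $\nu'-\tilde\nu$ have law $\mathbb Q$. Both lie in $\mathcal Z$ with probability at least $0.86-2\delta$, and then so does their midpoint $\nu'$. ∎

### C. Covariance-Level Sets

A set that depends on the input can align its constraints with the signal, so Theorem 1 no longer applies. Lemma 1 still gives a pathwise bound.

**Theorem 5.** Let $\eta>0$, and consider any realization with $\Phi\ne0$. Let $\mathcal Z$ have size $(M,d)$, with $\gamma(\mathcal Z)\ge3/4$ and $g\in\mathcal Z$. The set may depend on the data in any way. Then

$$\operatorname{rad}(\mathcal Z)\ge r_{\rm c}:=\frac{c\,\eta\,n}{\Lambda\|\Phi\|}. \tag{19}$$

If $r_{\rm c}\ge\|\Delta_0\|$, then $\Theta(\mathcal Z)$ contains an unstabilizable model.

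*Proof.* Fix $\Delta$ with $\|\Delta\|\le r_{\rm c}$. For a sign vector $\varepsilon\in\{\pm1\}^n$, put

$$R_\varepsilon=\frac{\varepsilon\varepsilon^\top-I}{n-1}.$$

Then $\|R_\varepsilon\|=1$ and $\varepsilon^\top R_\varepsilon=\varepsilon^\top$. Let $H_i$ be the process-noise component of $h_i$ in Lemma 1, and put $X_i=\Delta\Phi H_i^\top$. One has $\|X_i\|_F\le\|\Delta\|\|\Phi\|$ and

$$\langle H_i,R_\varepsilon\Delta\Phi\rangle=\frac{\varepsilon^\top X_i\varepsilon-\operatorname{tr}X_i}{n-1}.$$

By (2) and a union bound, some $\varepsilon$ makes all these quantities at most $K\|\Delta\|\|\Phi\|\log L/n$ in magnitude. For this $\varepsilon$, Lemma 1 gives $\kappa=(-R_\varepsilon\Delta\Phi/\eta,0)\in\mathcal Z$. The noise $(1-\eta)g+\eta\kappa$ lies in $\mathcal Z$ and makes $\theta+R_\varepsilon\Delta$ reproduce the data.

The choice $\Delta=r_{\rm c}[I\ 0]$ proves (19). For $\Delta=\Delta_0$, the model satisfies (10) with $\varepsilon$ in place of $\xi$. ∎

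For comparison, consider the usual instrumental-variable construction on the benchmark. Let $\Psi_0$ have columns $\psi_k=(u_{k-1},u_k)/\sigma_u$, with $u_{-1}=0$. Let $Q\in\mathbb R^{T\times2n}$ depend only on the input and have orthonormal columns whose span contains the rows of $\Psi_0$. Define two sets:

- $\bar{\mathcal Z}_{\rm LMI}$ requires $\|\mathsf N(\nu')Q\|\le\beta$, with $\beta=K\sqrt{n+\log(1/\delta)}$.
- $\bar{\mathcal Z}_{\rm box}$ bounds each entry of $\mathsf N(\nu')Q$ in magnitude by $\sqrt{2\log(12n^2/\delta)}$. It has size $(6n^2,1)$ and implies $\|\mathsf N(\nu')Q\|\le\beta$, with $\beta=n\sqrt{12\log(12n^2/\delta)}$.

**Proposition 1.** On the benchmark, let $T\ge K(n+\log(1/\delta))$. Both sets are covariance-level noise sets. For either one, if $\sigma_u\sqrt T\ge16\beta$, then with probability at least $1-2\delta$ it contains $\nu$ and has radius at most $32\beta/(\sigma_u\sqrt T)$.

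*Proof.* Given the input, each of the three $n\times2n$ blocks of $\mathsf N(g)Q$ is standard Gaussian. Coverage follows from the standard norm and entrywise bounds for such matrices [18].

For $k\ge1$, one has $\mathbb E[\phi_k\psi_k^\top]=\sigma_uI$. Apply Lemma 4 to $\Phi/\sigma_u$ stacked on $\Psi_0$. With probability at least $1-\delta$, it gives $\sigma_{\min}(\Phi\Psi_0^\top)\ge\sigma_uT/2$ and $\|\Psi_0\|\le2\sqrt T$. Hence $\sigma_{\min}(\Phi Q)\ge\sigma_u\sqrt T/4$.

If $\nu$ lies in the set, multiplying (17) by $Q$ gives

$$\tfrac14\sigma_u\sqrt T\,\|\Delta\|\le2\beta\,(2+\|\Delta\|).$$

Rearranging proves the claim. ∎

## V. Benchmark Results

Table I collects the bounds for the benchmark with $\delta=0.01$ and $T\ge Kn$. Each upper bound applies once the resulting radius is below a small absolute constant. In that regime, for fixed $\eta>0$ and polynomial $M$, a plain box is optimal within the left column up to logarithmic factors.

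**Table I.** Bounds on $\sigma_u\operatorname{rad}(\mathcal Z)$, up to absolute constants.

| | Sets of size $(M,3)$ | One LMI |
|---|---|---|
| Trajectory level | At least $\eta\sqrt n/\Lambda$. The box gives at most $\sqrt{n\log T}$. | $(\eta+\sqrt{n/T})^{1/2}$, optimal among convex sets |
| Covariance level | At least $\eta n/(\Lambda\sqrt T)$. The box gives at most $n\sqrt{\log n/T}$. | At most $\sqrt{n/T}$ |

These bounds determine the following separations for stabilization.

**Corollary 1.** Consider the benchmark with $\sigma_u=100$, $\delta=0.01$, and $T\ge Kn$.

(a) For every $0\le\eta<1$, the trajectory-level set $\mathcal Z_{\rm LMI}$ certifies with probability at least $0.99$.

(b) If a trajectory-level set of size $(M,3)$ certifies with probability at least $1/2$, then

$$M\ge c\exp\big(c(\eta^2n)^{1/3}\big),$$

whatever $T$ is. If a trajectory-level centered zonotope does so, with any number of generators, then

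$$T\ge c\exp\big(c(\eta^2n)^{1/3}\big).$$

For $\eta=0$ and $A=aI$, both bounds hold with $n$ in place of $\eta^2n$.

(c) If a covariance-level set of size $(M,3)$ certifies with probability at least $1/2$, then $T\ge c\eta^2n^2/\log^3(2M)$. The set $\bar{\mathcal Z}_{\rm box}$ certifies with probability at least $0.98$ once $T\ge Kn^2\log n$.

*Proof.* (a) On $\mathcal E$, the true model is retained, and (15) bounds the radius by $1/4$. Every retained model then has $\|A'\|\le3/4$ and is stabilized by $u=0$.

(b) Here $S=300$, $\|\Delta_0\|\le2$, and $\Lambda=3\log^{3/2}(300M)$. Theorem 1 rules out certification with probability $1/2$ unless $\Lambda\ge c\eta\sqrt n$. This gives the bound on $M$. For a centered zonotope, use Lemma 3 and $N\le3T^2$. For $\eta=0$, use Theorem 2(b) in place of Theorem 1.

(c) With probability at least $0.98$, both $g\in\mathcal Z$ and (13) hold. Theorem 5 then produces an unstabilizable model unless $\Lambda\sqrt T\ge c\eta n$. Conversely, Proposition 1 bounds the radius of $\bar{\mathcal Z}_{\rm box}$ by $1/4$ when $T\ge Kn^2\log n$. ∎

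**Remark 3.** The Gaussian zonotopes of [1] are probability distributions. The results above cover the sets obtained by bounding the latent coefficients of such a model for $(\mathbf w,\mathbf v)$, entrywise or in Euclidean norm. They make no claim about the Bayesian fusion step of [1]. □

## VI. Conclusion

Exact refinement by data consistency does not compensate for the geometry of the noise set. When the noise level is overestimated by a fixed percentage, zonotopic, polyhedral, and second-order cone descriptions of polynomial size lose a factor $\sqrt n$, up to logarithms, against one LMI on the benchmark. At the trajectory level, this loss becomes a superpolynomial gap in the cost of certifying stabilization. With exact covariances, a semidefinite set makes trajectory-level uncertainty vanish at the rate $(n/T)^{1/4}$ on the benchmark, and no trajectory-level set is faster.

Two questions remain open. A net of $\exp(O(n))$ Euclidean norm constraints reproduces the LMI up to a constant factor, so the exponent $1/3$ in Corollary 1 may not be optimal. In addition, Theorems 1, 4, and 5 allow any output matrix, whereas the matching upper bounds have been proved only for noisy measurements of the full state.
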